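# Node Certainty and Information Centrality in Balanced Networks: Bounds of Optimal Order Without Normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a network of coupled drift-diffusion processes, the certainty of a node is the inverse of the long-run excess of its variance over the smallest possible variance. For strongly connected digraphs with normal Laplacian, Poulakakis, Scardovi and Leonard expressed this excess through the information centrality of the node in the symmetrized graph. We determine how accurate their formula is on all strongly connected balanced digraphs, with arbitrary positive weights. On $n$ nodes, the ratio of the true excess to the predicted one lies between $1/n$ and $3\sqrt n+4$. If the numerical range of the Laplacian lies in a sector of fixed half-angle $\theta\in(0,\pi/2)$, the ratio and its inverse are $O((\ln n)^{2\theta/\pi})$, through a bound that reduces to the exact formula in the normal case. Explicit weighted digraphs show that all four bounds have the optimal order in $n$.

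## I. Introduction

When units that accumulate noisy evidence also exchange it, some of them become more reliable than others. A designer who wants to give more weight to the reliable units needs to recognize them from the communication graph. Poulakakis, Scardovi and Leonard [1] showed how to do so when the graph is strongly connected and its Laplacian is normal. The certainty of a node is then an explicit increasing function of its information centrality [2] in the *mirror graph*, obtained by averaging the weights of opposite edges. Normality, however, is a rigid algebraic condition, which a small change of the weights will usually destroy.

The closest extension is due to Poulakakis, Young, Scardovi and Leonard [3]. They showed that the excess variance stays bounded only in balanced digraphs, and that in these digraphs nodes are ordered by a generalized information centrality. That centrality rests on the directed effective resistance of [4], which is defined through the Lyapunov equation for the covariance itself. The same is true of the symmetrization in [5]. These identities do not say how certainty is related to the classical, path-based centrality once normality fails.

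Comparisons with an undirected graph are available for the total variance. Bernstein's trace inequality [6], whose equality case was settled by So [7], bounds it by the total variance of the mirror graph. In discrete time, Yonaiyama and Sato [8] bound the network-averaged cost by the resistances of a reversible chain, with a lower bound under a commutation assumption. Kajiura and Sato [9] compare directed and undirected resistances defined through pseudoinverses. None of these results gives a two-sided estimate for the variance of an individual node.

This paper gives such estimates for every strongly connected balanced digraph, uniformly in the weights. The effect of edge directions is not symmetric: relative to the mirror graph, they can reduce the excess variance of a node by a factor of order $n$, but can increase it only by a factor of order $\sqrt n$. Under a sector condition with fixed half-angle $\theta$, both factors drop to $(\ln n)^{2\theta/\pi}$. All these orders are attained, and the main theorem of [1] is recovered as a special case.

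Two tools from other areas enter the proofs. The $\sqrt n$ bound uses the decay of a sum of $2\times2$ determinants of transition probabilities. Such determinants go back to Karlin and McGregor [10], and the sum is a graph analogue of the area functional of Bianchini and Bressan [11]. The sector bound is related to Kato's square root problem [12], and logarithmic losses in square function estimates for sectorial operators are studied in [13]. Our last example borrows the use of geometrically separated scales from counterexamples to Kato's problem [14], [15]. Here the loss must be independent of the edge weights, and it must be attained by a graph Laplacian at a single node.

Section II describes the model, and Section III expresses certainty and centrality in a common form. Section IV states and proves the main result. Section V constructs the extremal graphs, and Section VI concludes.

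## II. Model

### A. Networks of Interconnected Accumulators

Let $\mathcal G$ be a digraph on nodes $v_1,\dots,v_n$, $n\ge2$, with weights $\alpha_{kj}\ge0$ and $\alpha_{kk}=0$. As in [1], the evidence held by unit $k$ obeys
$$
dx_k=\Big[\beta+\sum_j\alpha_{kj}(x_j-x_k)\Big]dt+\sigma\,dW_k,\qquad x_k(0)=0,
$$
where $\sigma>0$ and the $W_k$ are independent standard Wiener processes. The Laplacian $L$ has entries $L_{kk}=d_k:=\sum_j\alpha_{kj}$ and $L_{kj}=-\alpha_{kj}$ for $j\neq k$. If $\mathbf q_k$ is the $k$-th coordinate vector, the Itô isometry gives
$$
\operatorname{Var}(x_k(t))=\sigma^2\int_0^t\|e^{-L^{\rm T}s}\mathbf q_k\|^2\,ds. \tag{1}
$$
The vector $e^{-L^{\rm T}s}\mathbf q_k$ is the law at time $s$ of the *walk* on $\mathcal G$ that starts at $v_k$ and jumps from $v_i$ to $v_j$ at rate $\alpha_{ij}$.

### B. Notation and Basic Properties

Unless stated otherwise, $\mathcal G$ is strongly connected and *balanced*, that is, $\mathbf 1^{\rm T}L=0$. Then $e^{-Lt}$ is doubly stochastic, and $L^{\rm T}$ is the Laplacian of the reversed digraph. The matrix $\hat L=(L+L^{\rm T})/2$ is the Laplacian of the mirror graph, whose weights are $\hat\alpha_{kj}=(\alpha_{kj}+\alpha_{jk})/2$. For $f\in\mathbb C^n$,
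$$
\operatorname{Re}f^*Lf=f^*\hat Lf=\frac12\sum_{k,j}\alpha_{kj}|f_k-f_j|^2. \tag{2}
$$

Let $\mathcal H=\{f\in\mathbb C^n:\mathbf 1^{\rm T}f=0\}$, let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put $z_k=\Pi\mathbf q_k$. By (2), $\hat L$ is positive definite on $\mathcal H$, and $e^{-Lt}$ decays exponentially there. For matrices that annihilate $\mathbf 1$ on both sides, inverses and powers are taken on $\mathcal H$ and extended by zero. Thus $\hat L^{-1}$ is the group inverse used in [1].

Norms without a subscript are Euclidean or spectral. We write $\preceq$ for the positive semidefinite order and $\|f\|_M^2=f^*Mf$. By the Cauchy–Schwarz inequality, for $w\in\mathcal H$,
$$
\|w\|_{\hat L^{-1}}^2=\min\{c:\ |w^*f|^2\le c\,f^*\hat Lf\ \text{ for all }f\}. \tag{3}
$$
For real $w$ it suffices to consider real $f$.

## III. Node Certainty

The *certainty index* $\mu$ of [1] is defined by
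$$
\frac1{\mu(v_k)}=\lim_{t\to\infty}\Big(\operatorname{Var}(x_k(t))-\frac{\sigma^2t}{n}\Big).
$$
If a strongly connected digraph is not balanced, the stationary law of its walk is not uniform. The integrand in (1) then tends to a number larger than $1/n$, and the limit is infinite; see also [3]. Our assumptions therefore cover every strongly connected digraph for which the limit is finite.

Let $\hat r_{kj}=\|\mathbf q_k-\mathbf q_j\|^2_{\hat L^{-1}}$ be the effective resistance in the mirror graph. It equals the length of the combined path of Stephenson and Zelen [2]; see [1, Lemmas 3 and 6]. The information centrality and the Kirchhoff index of the mirror graph are
$$
\hat\kappa_{\rm info}(v_k)=\Big(\frac1n\sum_j\hat r_{kj}\Big)^{-1},\qquad \hat K_{\rm f}=\sum_{k<j}\hat r_{kj}.
$$
Define
$$
g_k:=\frac1{\hat\kappa_{\rm info}(v_k)}-\frac{\hat K_{\rm f}}{n^2},\qquad
Y:=2\int_0^\infty e^{-Lt}\,\Pi\,e^{-L^{\rm T}t}\,dt .
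$$
The following facts are known [1], [4].

**Proposition 1.** *The matrix $Y$ is positive definite on $\mathcal H$, and*
$$
LY+YL^{\rm T}=2\Pi. \tag{4}
$$
*Moreover, $1/\mu(v_k)=\frac{\sigma^2}{2}Y_{kk}$, $\ Y_{kk}=\|z_k\|_Y^2$, and $g_k=\|z_k\|^2_{\hat L^{-1}}>0$.*

*Proof.* Positivity is clear, and (4) follows by integrating the derivative of $e^{-Lt}\Pi e^{-L^{\rm T}t}$. In (1), use the orthogonal decomposition $e^{-L^{\rm T}s}\mathbf q_k=\mathbf 1/n+e^{-L^{\rm T}s}z_k$. Finally, $\frac1n\sum_j\hat r_{kj}=(\hat L^{-1})_{kk}+\frac1n\operatorname{Tr}\hat L^{-1}$ and $\hat K_{\rm f}=n\operatorname{Tr}\hat L^{-1}$. ∎

## IV. Node Certainty and Centrality Without Normality

### A. Two Measures of Directedness

The first measure compares $L$ with a symmetric matrix. For $\theta\in(0,\pi/2)$, we say that a digraph, or a matrix $L$, has *angle at most $\theta$* if
$$
|\operatorname{Im}f^*Lf|\le\tan\theta\,\operatorname{Re}f^*Lf\qquad\text{for all complex }f.
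$$
This property is preserved by transposition, by sums and by congruences.

The angle can be bounded from the cycles of the graph. The Laplacian of a directed cycle of length $m$ is normal, with eigenvalues $1-e^{2\pi\mathrm ij/m}$. The nonzero ones have arguments of modulus at most $\pi/2-\pi/m$. Hence a superposition of undirected edges and directed cycles of length at most $\ell$, where $\ell\ge3$ and each edge or cycle has its own positive weight, has angle at most $\pi/2-\pi/\ell$. Every balanced digraph is such a superposition for some $\ell$.

The second measure compares $L$ with a normal matrix:
$$
\nu:=\max\{\|L^{\rm T}L^{-1}\|,\ \|L(L^{\rm T})^{-1}\|\}.
$$
The two matrices are inverse to each other on $\mathcal H$, so $\nu\ge1$. Equality holds exactly when $\|Lf\|=\|L^{\rm T}f\|$ for all $f$, that is, when $L$ is normal.

### B. Main Result

**Theorem 1.** *Let $\mathcal G$ be a strongly connected balanced weighted digraph on $n\ge2$ nodes, and define $\rho_k$ by*
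$$
\frac1{\mu(v_k)}=\rho_k\,\frac{\sigma^2}{2}\left(\frac1{\hat\kappa_{\rm info}(v_k)}-\frac{\hat K_{\rm f}}{n^2}\right).
$$

*(i) For every node,*
$$
\frac1n\le\rho_k\le3\sqrt n+4 .
$$

*(ii) One has $1\le\nu\le n^2$. If $\mathcal G$ has angle at most $\theta\in(0,\pi/2)$, then for every node,*
$$
D^{-1}\le\rho_k\le D,\qquad D=(1+C_\theta\ln\nu)^{2\theta/\pi},
$$
*where $C_\theta$ depends only on $\theta$. Consequently, $g_j>D^2g_k$ implies $\mu(v_k)>\mu(v_j)$, and a node of maximal information centrality has certainty at least $D^{-2}\max_j\mu(v_j)$.*

*(iii) All the $\rho_k$ equal one if and only if $L$ is normal.*

**Remark 1.** For normal $L$ we have $D=1$, so (ii) contains both the formula and the ordering in [1, Theorem 1]. For superpositions of cycles of length at most $\ell$, it gives $D=O_\ell((\ln n)^{1-2/\ell})$. For instance, adding directed triangles to an undirected graph, in any number and with any weights, leaves the formula accurate to a factor $O((\ln n)^{1/3})$.

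**Remark 2.** The proof gives $D^{-1}\hat L^{-1}\preceq Y\preceq D\hat L^{-1}$. The directed resistances of [4] are the numbers $\|\mathbf q_k-\mathbf q_j\|_Y^2$, so they too lie within a factor $D$ of the classical resistances $\hat r_{kj}$. Part (iii) also follows from [6], [7] and is included for completeness.

### C. Proof of Main Result

By Proposition 1, $\rho_k=Y_{kk}/g_k$. The first lemma removes the dependence on the weights.

**Lemma 1.** *For every $f$, $\|Lf\|\le n\|\hat Lf\|$. Moreover, $\nu\le n^2$.*

*Proof.* It suffices to consider real $f$. Fix $k$ and let $U=\{i:f_i\ge f_k\}$. Since $\alpha_{kj}\le2\hat\alpha_{kj}$ and the entries of $\hat Lf$ sum to zero,
$$
(Lf)_k\le2\sum_{i\in U,\,j\notin U}\hat\alpha_{ij}(f_i-f_j)=2\sum_{i\in U}(\hat Lf)_i\le\|\hat Lf\|_1 .
$$
The same holds for $-f$. Thus $\|Lf\|_\infty\le\|\hat Lf\|_1$, which gives the first claim.

For the second, take two nodes with $a:=f_j<f_k=:b$, and let $h$ be $f$ with its entries truncated to $[a,b]$. Then $f=h+(f-b)_+-(a-f)_+$, where scalars are subtracted entrywise. Since $\mathbf 1^{\rm T}L=0$,
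$$
h^{\rm T}L(f-h)=(h-b)^{\rm T}L(f-b)_+-(h-a)^{\rm T}L(a-f)_+\ge0 .
$$
Indeed, the diagonal entries of $L$ contribute nothing to either term, and the other entries are nonpositive. Therefore
$$
\hat\alpha_{kj}(b-a)^2\le h^{\rm T}Lh\le h^{\rm T}Lf=\Big(h-\frac{a+b}2\Big)^{\rm T}Lf\le\frac{b-a}2\|Lf\|_1 .
$$
So $(\alpha_{kj}+\alpha_{jk})|f_k-f_j|\le\|Lf\|_1$ for all $j,k$. By balance, $(L^{\rm T}f)_k=\sum_j\alpha_{jk}(f_k-f_j)$. Hence $\|L^{\rm T}f\|_\infty\le n\|Lf\|_1$ and $\|L^{\rm T}f\|\le n^2\|Lf\|$. Applying this also to the reversed digraph gives $\nu\le n^2$. ∎

By (4), we can write
$$
LY=\Pi+\Omega,\qquad YL^{\rm T}=\Pi-\Omega, \tag{5}
$$
with $\Omega$ real and skew-symmetric. In particular,
$$
\|(LY)^{-1}\|\le1. \tag{6}
$$
The norm of $\Omega$ can be large, but its entries cannot.

**Lemma 2.** *For all $j,k$, $|\Omega_{jk}|\le1$.*

*Proof.* Let $j\ne k$ and $P=P(t)=e^{-Lt}$, and put $Z_{il}(t)=P_{ji}P_{kl}-P_{jl}P_{ki}$. Since $\Omega=\int_0^\infty P(L-L^{\rm T})P^{\rm T}dt$ and $Z_{ii}=0$,
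$$
\Omega_{jk}=-\int_0^\infty\sum_{i,l}\alpha_{il}Z_{il}(t)\,dt .
$$
The skew-symmetric matrix $Z$ satisfies $\dot Z=-L^{\rm T}Z-ZL$. For $i\ne l$ and almost every $t$, it follows that
$$
\frac d{dt}|Z_{il}|\le-(d_i+d_l)|Z_{il}|+\sum_m\alpha_{mi}|Z_{ml}|+\sum_m\alpha_{ml}|Z_{im}| .
$$
The right-hand sides sum to zero over *all* pairs $(i,l)$, and those with $i=l$ sum to $2\sum_{m,i}\alpha_{mi}|Z_{mi}|$. Summing over $i\ne l$ therefore gives
$$
\frac d{dt}\sum_{i,l}|Z_{il}|\le-2\sum_{i,l}\alpha_{il}|Z_{il}| .
$$
Integrate, and use $\sum_{i,l}|Z_{il}(0)|=2$. ∎

Lemma 2 controls the fast fluctuations of a node. The next lemma combines it with an estimate of the slow ones in terms of $g_k$.

**Lemma 3.** *For every $\lambda>0$, $\ Y_{kk}\le\lambda^{-1}+2n\lambda g_k^2+4g_k$.*

*Proof.* Let $\phi(\omega)=(\mathrm i\omega+L^{\rm T})^{-1}z_k\in\mathcal H$, the Fourier transform of $e^{-L^{\rm T}t}z_k$, $t\ge0$. By Plancherel's theorem, for $s\ge0$,
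$$
c(s):=z_k^{\rm T}Ye^{-L^{\rm T}s}z_k=\frac1\pi\int_{\mathbb R}\|\phi(\omega)\|^2\cos(\omega s)\,d\omega .
$$
By (5), $-c'(s)=\mathbf q_k^{\rm T}(\Pi-\Omega)e^{-L^{\rm T}s}\mathbf q_k$. This is an average of entries of $\Pi-\Omega$, each of which is at most one by Lemma 2. Thus $Y_{kk}=c(0)\le s+c(s)$. Integrating against $\lambda e^{-\lambda s}ds$ gives
$$
Y_{kk}\le\frac1\lambda+\frac1\pi\int_{\mathbb R}\|\phi(\omega)\|^2\frac{\lambda^2}{\lambda^2+\omega^2}\,d\omega. \tag{7}
$$

We first bound the entry $\phi_k=z_k^{\rm T}\phi$. We have $\phi^*\hat L\phi=\operatorname{Re}\phi^*z_k\le|\phi_k|$, while (3) gives $|\phi_k|^2\le g_k\,\phi^*\hat L\phi$. Hence $|\phi_k|\le g_k$.

For the other entries, let $\tau$ be the hitting time of $v_k$ by the walk on the reversed digraph, and let $\mathbb E_j,\mathbb P_j$ refer to that walk started at $v_j$. For $\operatorname{Re}\zeta>0$, the strong Markov property shows that $\psi=(\zeta+L^{\rm T})^{-1}\mathbf q_k$ satisfies $\psi_j=\psi_k\mathbb E_je^{-\zeta\tau}$. By continuity this also holds at $\zeta=\mathrm i\omega\neq0$, where $\psi=\phi+\mathbf 1/(\mathrm i\omega n)$. Consequently,
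$$
\phi_j=\phi_k\,\mathbb E_je^{-\mathrm i\omega\tau}-\frac{\chi_j}{n},\qquad
\chi_j(\omega):=\int_0^\infty e^{-\mathrm i\omega t}\,\mathbb P_j(\tau>t)\,dt ,
$$
and so
$$
\|\phi\|^2\le2ng_k^2+2\|\chi\|^2/n^2. \tag{8}
$$

Put $h_j=\mathbb E_j\tau$ and $\Sigma=\sum_jh_j$. Plancherel's theorem gives $\frac1\pi\int\|\chi\|^2d\omega\le2\Sigma$. We have $h_k=0$ and $(L^{\rm T}h)_j=1$ for $j\ne k$. Since the entries of $L^{\rm T}h$ sum to zero, $L^{\rm T}h=-nz_k$. Thus $z_k^{\rm T}h=-\Sigma/n$ and $h^{\rm T}\hat Lh=\Sigma$, and (3) yields $\Sigma\le n^2g_k$.

Now insert (8) into (7). The weight $\lambda^2/(\lambda^2+\omega^2)$ is at most one and has integral $\pi\lambda$, which gives the claim. ∎

For the sector bound, put
$$
\gamma=\frac{2\theta}\pi,\qquad\Gamma=\Big(4+\frac{4\ln\nu}\gamma\Big)^\gamma .
$$
The following scalar estimate is proved in Appendix A.

**Lemma 4.** *Let $F$ be entire and bounded on $|\operatorname{Re}\zeta|\le\frac12$. Suppose that $\operatorname{Re}F$ is bounded below by a positive constant on the lines $\operatorname{Re}\zeta=0$ and $\operatorname{Re}\zeta=\frac12$, and that for all real $s$,*
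$$
|F(\tfrac12+\mathrm is)|\le1,\qquad|\arg F(\mathrm is)|\le\theta,\qquad|F(-\tfrac12+\mathrm is)|\le\nu .
$$
*Then $|F(0)|\le\Gamma$.*

**Lemma 5.** *If $\mathcal G$ has angle at most $\theta$, then*
$$
\cos^2\theta\;\hat L^{-1}\preceq\tfrac12\big(L^{-1}+(L^{-1})^{\rm T}\big)\preceq\hat L^{-1},\qquad\|LY\|\le\sec\theta, \tag{9}
$$
*and*
$$
\Gamma^{-1}\cos^2\theta\;\hat L^{-1}\preceq Y\preceq\Gamma\sec\theta\;\hat L^{-1}. \tag{10}
$$

*Proof.* We work on $\mathcal H$. Write $L=\hat L^{1/2}(I+R)\hat L^{1/2}$, with $R$ skew-symmetric and $\|R\|\le\tan\theta$. The symmetric part of $(I+R)^{-1}$ is $(I+R^{\rm T}R)^{-1}$, which gives the first, standard, statement in (9).

If $\Omega f=\mathrm iaf$ with $f\neq0$, then $(Yf)^*L(Yf)=(1+\mathrm ia)f^*Yf$, so $|a|\le\tan\theta$. Since $LY=I+\Omega$ is normal, $\|LY\|\le\sec\theta$. By transposition, (6) and the definition of $\nu$,
$$
\|YL\|=\|L^{\rm T}Y\|\le\nu\sec\theta,\qquad
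\|(YL)^{-1}\|=\|(LY)^{-1}L(L^{\rm T})^{-1}\|\le\nu .
$$

Consider $M(\zeta)=Y^{1/2-\zeta}LY^{1/2+\zeta}$. Both $M$ and $M^{-1}$ are entire and bounded on vertical strips. On the lines $\operatorname{Re}\zeta=\frac12,\,0,\,-\frac12$, the matrix $M(\zeta)$ is unitarily similar to
$$
LY,\qquad Y^{1/2}LY^{1/2},\qquad YL,
$$
respectively. The first two matrices and their inverses have positive definite Hermitian parts. The second and its inverse have angle at most $\theta$. So for each unit vector $f\in\mathcal H$, Lemma 4 applies both to $\cos\theta\,f^*M(\zeta)f$ and to $f^*M(\zeta)^{-1}f$. Taking real parts at $\zeta=0$, we obtain
$$
Y^{1/2}\hat LY^{1/2}\preceq\Gamma\sec\theta\,I,\qquad
\tfrac12\big(L^{-1}+(L^{-1})^{\rm T}\big)\preceq\Gamma Y .
$$
Together with (9), these give (10). ∎

*Proof of Theorem 1.* (i) Since $Y^{-1}=(LY)^{-1}L$, inequality (6) and Lemma 1 give $\|Y^{-1}f\|\le n\|\hat Lf\|$, that is, $Y^{-2}\preceq n^2\hat L^2$. The matrix square root preserves the order, so $Y^{-1}\preceq n\hat L$ and $\rho_k\ge1/n$. The upper bound is Lemma 3 with $\lambda=1/(\sqrt n\,g_k)$.

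(ii) The bound on $\nu$ is in Lemma 1. It remains to show that every eigenvalue $r$ of $\hat LY$ on $\mathcal H$ satisfies $\max(r,1/r)\le D$. These eigenvalues are positive, and (10) gives
$$
\max(r,1/r)\le\Gamma\sec^2\theta. \tag{11}
$$
If $\ln\nu\ge1$, this is at most $(1+C_\theta\ln\nu)^\gamma$ for a suitable $C_\theta$.

Suppose that $\ln\nu\le1$, and let $f$ be a real unit eigenvector for $r$. Then $L^{\rm T}Yf=2rf-LYf$ and $f^{\rm T}LYf=1$, so
$$
4r(r-1)=\|L^{\rm T}Yf\|^2-\|LYf\|^2 .
$$
By (9), the right-hand side has modulus at most $(\nu^2-1)\sec^2\theta$. By (11), $r$ is bounded below by a positive number depending only on $\theta$. Hence $\max(r,1/r)\le1+A_\theta\ln\nu$ for some $A_\theta$. Enlarge $C_\theta$ so that $(1+C_\theta)^\gamma\ge1+A_\theta$. By concavity, $(1+C_\theta t)^\gamma\ge1+A_\theta t$ for $0\le t\le1$, which proves the bound. The statements about ordering follow from $1/\mu(v_k)=\sigma^2\rho_kg_k/2$.

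(iii) If $L$ is normal, then $D=1$ in (ii). Conversely, multiplying (4) by $Y$ and taking traces gives $\operatorname{Tr}(\hat LY^2)=\operatorname{Tr}Y$. Therefore, in the Frobenius norm,
$$
\|\hat L^{1/2}(Y-\hat L^{-1})\|_{\rm F}^2=\operatorname{Tr}\hat L^{-1}-\operatorname{Tr}Y=\sum_k(1-\rho_k)g_k .
$$
If all $\rho_k=1$, then $Y=\hat L^{-1}$. Substituting this and $L^{\rm T}=2\hat L-L$ into (4) shows that $L$ commutes with $\hat L$, and hence with $L^{\rm T}$. ∎

## V. Extremal Classes of Non-normal Graphs

This section shows that none of the four orders in Theorem 1 can be improved.

**Theorem 2.** *There are strongly connected balanced weighted digraphs on $n$ nodes with the following properties. Here $c,C>0$ are absolute constants, and $c_\theta>0$ depends only on $\theta$.*

*(a) For every sufficiently large $n$, there is one with a node satisfying $\rho_k\ge c\sqrt n$.*

*(b) For every $n$ divisible by four, there is one with a node satisfying $\rho_k\le C/n$.*

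*(c) For every $\theta\in(0,\pi/2)$ and every sufficiently large $n$, there is one with angle at most $\theta$ and with two nodes $v_1,v_2$ of equal information centrality such that*
$$
\rho_1\ge c_\theta(\ln n)^{2\theta/\pi},\qquad\rho_2\le c_\theta^{-1}(\ln n)^{-2\theta/\pi}.
$$

The three parts are proved in the next three subsections.

### A. Directed Ring With a Hub

Take a directed ring with unit weights, and superimpose undirected edges of weight $1/n$, called spokes, between one node $v_k$ and every other node. Then
$$
|z_k^{\rm T}f|^2\le\frac1n\sum_j|f_k-f_j|^2\le f^*\hat Lf ,
$$
so $g_k\le1$ by (3).

Let the ring jumps of the walk from $v_k$ be driven by a unit-rate Poisson process $N_t$, with first jump time $T_1$. Let $1\le t\le n/2$. By Chebyshev's inequality, the event $|N_t-t|\le4\sqrt t$ has probability at least $15/16$. For large $n$, it implies $N_t<n$.

Spokes are taken at rate at most one from $v_k$, and at rate $1/n$ from other nodes. On the event above, and conditionally on the Poisson process, the walk therefore uses no spoke before time $t$ with probability at least $e^{-T_1-1/2}$. Since $\mathbb Ee^{-T_1}=1/2$, the walk lies at time $t$ in a fixed set of at most $9\sqrt t$ nodes with probability at least $(\frac12-\frac1{16})e^{-1/2}>\frac14$. By the Cauchy–Schwarz inequality,
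$$
Y_{kk}=2\int_0^\infty\Big(\|e^{-L^{\rm T}t}\mathbf q_k\|^2-\frac1n\Big)dt
\ge2\int_1^{n/2}\Big(\frac1{144\sqrt t}-\frac1n\Big)dt\ge c\sqrt n .
$$
This proves (a). ∎

### B. Directed Ring With a Wide Layer

Let $n=2m$ with $m$ even. Take a directed path $v_1\to\dots\to v_m$ with unit weights. For each of the other $m$ nodes $v$, add edges $v_m\to v$ and $v\to v_1$ of weight $1/m$. We estimate $\rho_m$.

Let $f_i=\min(i,m-i)$ on the path and $f=0$ elsewhere. Then $z_m^{\rm T}f=-m/8$ and $f^{\rm T}\hat Lf=m/2$, so $g_m\ge n/64$ by (3).

Let $p$ be the uniform law on the nodes outside the path, and write $z_m=(\mathbf q_m-p)+w$ with $w=p-\mathbf 1/n$. Since $\mathbf q_m-p=L^{\rm T}\mathbf q_m$, Lemma 2 gives
$$
\|\mathbf q_m-p\|_Y^2=\mathbf q_m^{\rm T}(\Pi+\Omega)(\mathbf q_m-p)\le2 .
$$

From any starting node, the time of the first jump out of $v_m$ has mean at most $n$. It is therefore at most $2n$ with probability at least $1/2$. The landing point has law $p$, independently of that time, and the walk remains there for a further time $2n$ with probability $e^{-4}$. So every row of $e^{-2nL}$ dominates $\delta p^{\rm T}$, where $\delta=e^{-4}/2$. As $w$ has zero sum and entries $\pm1/n$,
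$$
\|e^{-L^{\rm T}t}w\|_1\le(1-\delta)^{\lfloor t/(2n)\rfloor},\qquad\|e^{-L^{\rm T}t}w\|_\infty\le1/n .
$$
Multiplying these bounds and integrating gives $\|w\|_Y^2\le4/\delta$. Thus $Y_{mm}$ is bounded by an absolute constant, which proves (b). ∎

### C. Two Arms With Opposite Orientations

Fix $\theta$ and let $\gamma=2\theta/\pi\in(0,1)$. In this subsection, the constants implied by $\lesssim$ and $\asymp$ depend only on $\theta$. Let $N=\lfloor\log_4n\rfloor\ge2$.

*1) Construction.* Define $a_d$ and $b_d$ by
$$
(1-\zeta)^{-\gamma}=\sum_{d\ge0}a_d\zeta^d,\qquad(1-\zeta)^{\gamma-2}=\sum_{d\ge0}b_d\zeta^d,
$$
and set $a_d=0$ for $d<0$. The sequence $(a_d)_{d\ge0}$ is positive, decreasing and convex, because $a_d-a_{d+1}=a_d(1-\gamma)/(d+1)$. The sequence $(b_d)$ increases from $b_0=1$, and
$$
b_d\asymp(d+1)^{1-\gamma},\qquad\sum_{j\le i}a_{i-j}b_j=i+1. \tag{12}
$$
For $0\le i,j<N$ and $u=(u_0,\dots,u_N)$, put
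$$
B_{ij}=\frac{a_{i-j}}{i+1},\qquad(\nabla u)_i=u_i-u_{i+1},\qquad T=\nabla^{\rm T}B\nabla .
$$
The following lemma is verified in Appendix B.

**Lemma 6.** *The matrix $T$ is the Laplacian of a strongly connected balanced digraph on $\{0,\dots,N\}$. It has angle at most $\theta$, and $T_{i,i+1}=-1/(i+1)$.*

Divide the $n$ nodes into layers $\mathcal V_i$ and $\mathcal V_i'$ of size $n_i=2^i$, for $0\le i<N$, and one common layer $\mathcal V_N=\mathcal V_N'$ of size $n_N=n-2(2^N-1)\ge n/2$. For $i\ne j$, give every edge from $\mathcal V_i$ to $\mathcal V_j$ the weight $-T_{ij}/(n_in_j)$. Give every edge from $\mathcal V_i'$ to $\mathcal V_j'$ the weight $-T_{ji}/(n_in_j)$. There are no other edges. Let $\mathcal V_0=\{v_1\}$ and $\mathcal V_0'=\{v_2\}$.

Let $\mathbf e_0,\dots,\mathbf e_N$ be the coordinate vectors of $\mathbb R^{N+1}$. Let $J$ be the matrix whose column $J\mathbf e_i$ is the uniform law on $\mathcal V_i$, and define $J'$ likewise. The first arm contributes
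$$
JTJ^{\rm T}+\sum_{i=0}^N\frac{T_{ii}}{n_i}\Pi_i \tag{13}
$$
to $L$, where $\Pi_i$ is the orthogonal projection onto the zero-sum vectors supported on $\mathcal V_i$. The second arm contributes the analogous matrix with $J'$ and $T^{\rm T}$. By Lemma 6, the digraph is strongly connected and balanced, and has angle at most $\theta$.

Exchanging the arms turns $L$ into $L^{\rm T}$. Hence $v_1$ and $v_2$ have the same information centrality, and $Y_{22}=\|z_1\|_{\tilde Y}^2$, where $\tilde Y$ is the matrix $Y$ of the reversed digraph. For $w=J(\mathbf e_0-\mathbf e_N)$, we will prove
$$
\|w\|_{\hat L^{-1}}^2\asymp N^{2-\gamma},\qquad\|w\|_{\tilde Y}^2\lesssim N^{2-2\gamma},\qquad\|w\|_Y^2\gtrsim N^2, \tag{14}
$$
and then replace $w$ by $z_1$.

*2) Approximate solutions of $Lf=w$.* For $1\le m\le N$, let $u_i=\sum_{j=i}^{m-1}b_j$, with $u_i=0$ for $i\ge m$. Let $f^{(m)}$ equal $u_i$ on $\mathcal V_i$ and zero on the second arm. Then
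$$
\|f^{(m)}\|^2\le b_m^2\sum_{i<m}2^i(m-i)^2\le6\cdot2^mb_m^2. \tag{15}
$$
By (13), $Lf^{(m)}=JTu=J\nabla^{\rm T}y$, where
$$
y_i=\frac1{i+1}\sum_{j<m}a_{i-j}b_j,\qquad0\le i<N .
$$
By (12), $y_i=1$ for $i<m$. Set $y_N=0$, and define $p_i=0$ for $i<m$ and $p_i=y_{i-1}-y_i$ for $m\le i\le N$. Then $\nabla^{\rm T}y=\mathbf e_0-p$, so
$$
w=Lf^{(m)}+r^{(m)},\qquad r^{(m)}=J(p-\mathbf e_N). \tag{16}
$$
In particular, $r^{(N)}=0$.

Let $m<N$. On $m-1\le i<N$, the sequence $y_i$ is positive, decreasing and convex, since it is a positive combination of products of such sequences. Thus $0\le p_i\le p_m=b_m/(m+1)$ for $m\le i<N$, and $0\le p_N\le1$. It follows that
$$
\|r^{(m)}\|^2\le2^{1-m}p_m^2+2\cdot4^{-N}\le\frac{4\cdot2^{-m}b_m^2}{(m+1)^2}. \tag{17}
$$
The last step uses $p_m\ge1/N$ and $N^2\le2^{N+1}$.

*3) Proof of (14).* Since $Lf^{(N)}=w$,
$$
w^{\rm T}L^{-1}w=w^{\rm T}f^{(N)}=\sum_{j<N}b_j\asymp N^{2-\gamma}. \tag{18}
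$$
The first estimate in (14) now follows from (9).

The numerical range of $L$ lies at distance at least $|\omega|\cos\theta$ from $-\mathrm i\omega$. Hence, for $\omega\neq0$,
$$
\|(\mathrm i\omega+L)^{-1}\|\le\frac{\sec\theta}{|\omega|},\qquad\|(\mathrm i\omega+L)^{-1}L\|\le1+\sec\theta .
$$
Put $\omega_m=2^{-m}/(m+1)$ for $0\le m<N$, and $\omega_N=0$. For $1\le m\le N$ and $\omega_m<|\omega|\le\omega_{m-1}$, equations (15)–(17) give
$$
\|(\mathrm i\omega+L)^{-1}w\|^2\lesssim\|f^{(m)}\|^2+\omega^{-2}\|r^{(m)}\|^2\lesssim2^mb_m^2 .
$$
For $|\omega|>1$, the left-hand side is $\lesssim\omega^{-2}$. By Plancherel's theorem,
$$
\|w\|_{\tilde Y}^2=\frac1\pi\int_{\mathbb R}\|(\mathrm i\omega+L)^{-1}w\|^2d\omega
\lesssim1+\sum_{m=1}^N\frac{b_m^2}m\lesssim N^{2-2\gamma}.
$$
This is the second estimate. The third follows from it, from (18), and from
$$
w^{\rm T}L^{-1}w=2\int_0^\infty(e^{-L^{\rm T}t}w)^{\rm T}e^{-Lt}w\,dt\le\|w\|_Y\|w\|_{\tilde Y}.
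$$

*4) From $w$ to $z_1$.* For real $f$, let $u=J^{\rm T}f$. By (13), Lemma 6, and (2) applied to $T$,
$$
f^{\rm T}\hat Lf\ge u^{\rm T}Tu\ge\sum_{i<N}\frac{(u_i-u_{i+1})^2}{2(i+1)} .
$$
The Cauchy–Schwarz inequality and (3) give $\|J(\mathbf e_N-\mathbf e_i)\|_{\hat L^{-1}}^2\le N(N+1)$. The same holds for $J'$. Since
$$
z_1-w=\frac1n\sum_{i<N}2^i(J+J')(\mathbf e_N-\mathbf e_i),
$$
we obtain $\|z_1-w\|_{\hat L^{-1}}\lesssim N2^{-N}$. By (10) and Lemma 1, both $Y$ and $\tilde Y$ are at most a constant times $N^\gamma\hat L^{-1}$. So $z_1-w$ tends to zero in all three norms in (14). For large $n$, therefore,
$$
g_1=g_2\asymp N^{2-\gamma},\qquad Y_{11}\gtrsim N^2,\qquad Y_{22}\lesssim N^{2-2\gamma}.
$$
As $N\asymp\ln n$, this proves (c). ∎

**Remark 3.** This digraph and its reversal have the same mirror graph, yet their certainties at $v_1$ differ by a factor of order $(\ln n)^{4\theta/\pi}$. Any estimate computed from the mirror graph must therefore err by a factor of order at least $(\ln n)^{2\theta/\pi}$ on one of them. For each fixed $\theta$, the information centrality formula thus has the smallest worst-case multiplicative error among such estimates, up to a constant.

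## VI. Conclusion

Among strongly connected balanced digraphs, the information centrality formula is exact at every node only when the Laplacian is normal. In general it may overestimate the excess variance by a factor of order $n$ and underestimate it by a factor of order $\sqrt n$, and by no more. For angle at most a fixed $\theta<\pi/2$, both factors are of order $(\ln n)^{2\theta/\pi}$, whatever the weights. Optimality here refers to the order in $n$. We have not optimized the constants or their dependence on $\theta$. The extremal graphs have unbounded degrees, so better bounds may hold for narrower classes of networks.

## Appendix

### A. Proof of Lemma 4

By the maximum principle for bounded harmonic functions, $\operatorname{Re}F$ is bounded below by a positive constant on the strip $0\le\operatorname{Re}\zeta\le\frac12$. The principal logarithm $G=\log F$ is therefore analytic and bounded there. For $0<y<\frac12$, the function
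$$
\frac{2\pi\sin(\pi\zeta)\cos(\pi y)}{\sin^2(\pi\zeta)-\sin^2(\pi y)}
$$
has a single pole in the strip, at $y$, with residue one. It decays exponentially as $|\operatorname{Im}\zeta|\to\infty$. Multiplying it by $G$ and applying the residue theorem gives
$$
G(y)=\int_{\mathbb R}Q_1(s)\,G(\tfrac12+\mathrm is)\,ds+\mathrm i\int_{\mathbb R}Q_2(s)\,G(\mathrm is)\,ds,
$$
where
$$
Q_1(s)=\frac{\cosh(\pi s)\cos(\pi y)}{\cosh^2(\pi s)-\sin^2(\pi y)}>0,\qquad
Q_2(s)=\frac{\sinh(\pi s)\cos(\pi y)}{\sinh^2(\pi s)+\sin^2(\pi y)} .
$$
The substitution $t=\cosh(\pi s)$ shows that $\int|Q_2|=\frac2\pi\ln\cot(\pi y/2)$. Take real parts, and use $\operatorname{Re}G(\frac12+\mathrm is)\le0$ and $|\operatorname{Im}G(\mathrm is)|\le\theta$. The same argument applies to vertical translates of $F$, so
$$
\sup_s|F(y+\mathrm is)|\le\cot^\gamma(\pi y/2)\le\Big(\frac2{\pi y}\Big)^\gamma .
$$
By hypothesis this also holds for $y=\frac12$. Hadamard's three-lines theorem on $-\frac12\le\operatorname{Re}\zeta\le y$ now gives
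$$
|F(0)|\le\Big(\frac2{\pi y}\Big)^{\gamma/(1+2y)}\nu^{2y/(1+2y)}\le\Big(\frac2{\pi y}\Big)^\gamma\nu^{2y}.
$$
Choose $y=\gamma/(2\gamma+2\ln\nu)$. Then $\nu^{2y}\le e^\gamma$, and the claim follows from $4e/\pi<4$. ∎

### B. Proof of Lemma 6

Since $\nabla\mathbf 1=0$, the rows and columns of $T$ sum to zero. With out-of-range entries of $B$ read as zero,
$$
T_{ij}=B_{ij}-B_{i,j-1}-B_{i-1,j}+B_{i-1,j-1}.
$$
This vanishes for $j\ge i+2$ and equals $-1/(i+1)$ for $j=i+1$. For $j<i$ it equals $c_i-c_{i-1}$, where $c_N=0$ and, for $j\le l<N$,
$$
c_l=\frac{a_{l-j}-a_{l-j+1}}{l+1}\quad(j\ge1),\qquad c_l=\frac{a_l}{l+1}\quad(j=0).
$$
These sequences are nonnegative and decreasing, so $T_{ij}\le0$. Also $T_{N0}=-a_{N-1}/N<0$. The digraph thus contains the cycle $0\to1\to\dots\to N\to0$ and is strongly connected.

For the angle, let $K=(a_{i-j})_{0\le i,j<N}$. The function $(1-e^{\mathrm it})^{-\gamma}$ is integrable on $(0,2\pi)$, has Fourier coefficients $a_d$, and has argument in $[-\theta,\theta]$. Since
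$$
u^*Ku=\frac1{2\pi}\int_0^{2\pi}(1-e^{\mathrm it})^{-\gamma}\Big|\sum_ju_je^{\mathrm ijt}\Big|^2dt,
$$
the matrix $K$ has angle at most $\theta$. Let $E_m$ project onto the first $m$ coordinates. As $K$ is lower triangular, $E_mK=E_mKE_m$, and so
$$
B=\frac1NK+\sum_{m=1}^{N-1}\frac{E_mKE_m}{m(m+1)} .
$$
Hence $B$ has angle at most $\theta$, and so does $T=\nabla^{\rm T}B\nabla$. ∎
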